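\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,bbm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bTh}{\bm{\Theta}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Multi-Hop RAG without a Judge:\\ When End-to-End Feedback Is Enough}
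\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-hop retrieval-augmented generation (RAG) solves a task by calling a chain of tools, and a deployed system often learns only whether the whole task succeeded. In the worst case, improving a retriever from this signal takes a number of tasks exponential in the number of hops. In this paper, we determine which task distributions avoid the exponential cost. The answer is an isoperimetric quantity that we call the \emph{bottleneck}. It measures how often an unsolved task is only a few sub-queries away from being solved. We give a polynomial-time algorithm that updates the tool embeddings from successful tasks alone. Its regret in the number of solved tasks, against the ideal retriever, is $\tilde O(\sqrt T)$ with a coefficient polynomial in the number of hops, the model size, the bottleneck, and the inverse of the initial retriever's relative success rate. Conversely, for every pattern of co-occurrence of sub-queries, the bottleneck is a worst-case lower bound for all learners. When the hops are independent or weakly dependent, a retriever that succeeds on an inverse-polynomial fraction of the tasks can therefore be improved to near-optimality in polynomial time, even if it gives the correct chain probability zero on all the other tasks.
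\end{abstract}

\section{Introduction}
An agent that uses tools typically splits a task into sub-queries, embeds each of them, and retrieves a tool for each by comparing embeddings. \citet{pan2025} propose to keep training the tool embeddings during deployment, using only a signal of success or failure. They prove a cross-entropy regret bound for a single retrieval, with a coefficient that depends on the smallest probability assigned to the correct tool. For multi-hop tasks, they assume a judge that grades every hop, and they support this variant by experiment.

However, the signal that comes for free is whether the \emph{task} was solved. A failure does not say which hop was wrong. With $I$ tools and $H$ hops, a guessed chain is right with probability $I^{-H}$. One hopes that a good initial retriever removes this cost, but existing theory is discouraging. \citet{mousavi2026} prove a \emph{base model barrier}: in the worst case, learning from outcome rewards is governed by a quantile of the probability that the initial model gives to the correct chain. Consider a top-$1$ retriever that is right on $95\%$ of the sub-queries, and tasks of $40$ independent hops. It solves about $13\%$ of the tasks and gives the correct chain probability zero on the rest. For error rates below $87\%$, the quantile-based guarantee is of order $I^{40}$. We discuss further literature in Appendix~\ref{appx:literature}.

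We show that this example is easy, and we identify what separates it from the hard ones. Tasks share sub-queries. A task with one unsolved sub-query can be completed by one lucky guess, and what is learned from it brings other tasks within reach. Learning spreads in this way unless it meets a set of sub-queries that it can leave only by many simultaneous guesses. The \emph{bottleneck} of a task distribution is the cost of leaving the worst such set. We prove that it determines the difficulty of the problem up to polynomial factors.

The contributions of this paper are the following.
\begin{itemize}
\item \textbf{An efficient learner that needs no judge.} Algorithm~\ref{alg:main} has $\tilde O(\sqrt T)$ regret in the number of solved tasks, with no explicit exponential dependence on $H$ (Theorem~\ref{thm:upper}). The initial retriever enters through its overall success rate, and no coverage of the correct chains is assumed. The result allows noisy labels, lists of $K$ tools, unsolvable tasks and drifting task distributions.
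\item \textbf{A lower bound for every task pattern.} For each distribution of sub-query sequences, there is an instance on which every learner pays the bottleneck (Theorem~\ref{thm:lower}). The two bounds characterize polynomial-time learnability from end-to-end feedback (Corollary~\ref{cor:char}).
\item \textbf{Checkable criteria.} The bottleneck is polynomial for independent hops, for Markov chains with bounded transition densities, and under a Poincar\'e inequality. If tasks are random prefixes of longer ones, it is polynomial even without a useful initialization. It is exponential when tasks share no sub-queries (Proposition~\ref{prop:examples}).
\end{itemize}

\section{Problem Setup}
\subsection{Multi-hop RAG for tool use}
There are $I$ tools with embeddings $\bTh=[\bth_1,\dots,\bth_I]^\top\in\mathbb R^{I\times d}$. Sub-queries lie in a subset $\cQ$ of the unit ball of $\mathbb R^d$. As in \citet{pan2025}, the embeddings define the probabilities
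\[
p_i(\bq,\bTh)=\frac{\exp(\bq^\top\bth_i)}{\sum_{i'=1}^I\exp(\bq^\top\bth_{i'})}.
\]
A \emph{task} is a sequence $Q=(\bq_1,\dots,\bq_n)$ with $1\le n\le H$. It is solvable with some probability $\rho(Q)$. In that case its correct tools $i_1^*,\dots,i_n^*$ are drawn independently, with $i_h^*$ drawn from $\bm p^*(\bq_h):=\bm p(\bq_h,\bTh^*)$. Both $\rho$ and the ideal embeddings $\bTh^*$ are unknown. A \emph{chain} $a\in[I]^n$ is thus correct with probability
\begin{equation}\label{eq:r}
r(a)=\rho(Q)\prod_{h=1}^n p^*_{a_h}(\bq_h).
\end{equation}

At each hop the system retrieves a list of $K\le I/2$ tools, and we write $m=I/K$. The task \emph{succeeds} if it is solvable and every list contains its correct tool. For $K\ge2$, this models a reranker that recognizes the correct tool when it is offered. A random list is described by its inclusion probabilities, which form a point of
\[
\Pi=\Big\{\bm\pi\in[0,1]^I:\ \textstyle\sum_i\pi_i=K\Big\}.
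\]
Every point of $\Pi$ can be realized by systematic sampling \citep{madow1949}.

Let $\omega(\bq)$ be the sum of the $K$ largest entries of $\bm p^*(\bq)$. The ideal retriever, which returns the top $K$ tools under $\bTh^*$, has the best possible success probability
\[
V^*(Q)=\rho(Q)\prod_h\omega(\bq_h).
\]
We also have a \emph{frozen retriever} $\bm\pi^0:\cQ\to\Pi$, for example the top $K$ tools under the initial embeddings $\bTh_1$. Its success probability is $V^0(Q)=\rho(Q)\prod_h\ip{\bm\pi^0(\bq_h)}{\bm p^*(\bq_h)}$.

\subsection{Online learning from end-to-end feedback}
At each time $t=1,\dots,T$, the environment chooses a task distribution $\cD_t$ and a function $\rho_t$, possibly depending on the past, and draws a task from $\cD_t$. The learner retrieves one list per hop. If the task succeeds, the learner sees the executed chain, which is the correct one. Otherwise it receives no further information. Let $\bar V_t^*$ and $\bar V_t^0$ be the means of $V^*$ and $V^0$ under $\cD_t$. We measure performance by
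\[
\Reg=\OPT-\E[\text{number of successful tasks}],\qquad \OPT=\E\sum_{t=1}^T\bar V^*_t\le T.
\]
We assume that $\|\bTh_1-\bTh^*\|_F\le D$. We also assume a known closed convex set $\cW$, containing $\bTh_1$ and $\bTh^*$, such that
\[
|\bq^\top(\bth_i-\bth_i')|\le B\qquad\text{for all }\bTh,\bTh'\in\cW,\ \bq\in\cQ,\ i\in[I].
\]
A product of balls of radius $B/2$ around the initial embeddings is one example.

Three features of the setup deserve comment. First, the regret counts solved tasks, so no surrogate loss is involved. Second, $\rho_t$ is arbitrary. It can absorb executor errors and users who leave no feedback. Third, the sub-queries may be revealed one at a time, and after a miss the environment may show anything. Our algorithm is unaffected, because it ignores failed tasks. Appendix~\ref{appx:margin} treats deterministic correct tools, where sub-queries may also depend on earlier tool outputs.

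\subsection{The bottleneck of a task distribution}
Only tasks that can be solved matter for regret. We therefore work with
\[
\mu_t(dQ)=V^*(Q)\,\cD_t(dQ)/\bar V_t^*,
\]
the law of the task given that the ideal retriever succeeds. Times with $\bar V^*_t=0$ contribute no regret and are ignored. For a measurable set $A\subseteq\cQ$, thought of as the sub-queries already mastered, let
\[
N_A(Q)=\#\{h:\bq_h\notin A\}.
\]

\begin{definition}\label{def:kappa}
For $\lambda\ge1$ and $v,\epsilon\in[0,1]$, the \emph{bottleneck} of a task distribution $\mu$ is
\[
\kappa_\lambda(\mu;v,\epsilon)=\sup_A\ \frac{1}{\E_\mu\big[\lambda^{-N_A}\mid N_A\ge1\big]}.
\]
The supremum is over sets with $\mu(N_A=0)\ge v$, $\mu(N_A\ge1)\ge\epsilon$ and $\mu(N_A\ge1)>0$. It is $0$ if there is no such set.
\end{definition}

Suppose that each unmastered hop is guessed correctly with probability $1/\lambda$. The denominator is then the chance of solving a random task among those not yet mastered. The parameter $v$ excludes sets that are worse than the starting point, and $\epsilon$ excludes sets that are already good enough. Always $\kappa_\lambda\le\lambda^H$. The bottleneck is nondecreasing in $\lambda$, and Jensen's inequality gives
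\begin{equation}\label{eq:jensen}
\kappa_{\lambda^c}\le(\kappa_\lambda)^c\qquad\text{for }c\ge1.
\end{equation}

\section{Learning without a Judge: Algorithm and Variants}
The algorithm has an exploration rate $\gamma$, and we put $\tau=1/(4H)$ and $\beta=2\gamma/K$. Given the current embeddings $\bTh_t$ and a sub-query $\bq$, let $s_i\propto\exp(\bq^\top\bth_{t,i})$, scaled so that the $K$ largest $s_i$ sum to one. Define
\begin{equation}\label{eq:modes}
\pi^1_i(\bq)=\frac{\beta}{\max\{\beta,\ \nu-s_i\}},\qquad
\pi^2_i(\bq)=(1-\tau)\,\pi^1_i(\bq)+\frac{\tau}{m},
\end{equation}
where $\nu$ makes $\sum_i\pi_i^1(\bq)=K$. Such a $\nu$ exists, since the sum is continuous in $\nu$ and decreases from $I$ to $0$. Both vectors lie in $\Pi$.

Each task is handled in one of three \emph{modes}. Mode $1$ uses $\bm\pi^1$, which favors the top-scoring tools. Mode $2$ uses $\bm\pi^2$, which guesses at random on a few hops. Mode $0$ uses the frozen retriever. Put $x^c(a)=\prod_h\pi^c_{a_h}(\bq_h)$. The probability that the retrieved lists contain the chain $a$ is
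\begin{equation}\label{eq:x}
x(a)=\gamma\,x^0(a)+(1-2\gamma)\,x^1(a)+\gamma\,x^2(a).
\end{equation}
After a success with chain $a$, we take one step on the convex loss
\begin{equation}\label{eq:loss}
\ell_t(\bTh)=\log\sum_{b\in[I]^n}x(b)\exp\Big(\sum_h\bq_h^\top\bth_{b_h}\Big)-\sum_h\bq_h^\top\bth_{a_h},
\end{equation}
in which $x$ is held fixed. We identify $I\times d$ matrices with vectors in $\mathbb R^{dI}$.

\begin{algorithm}[ht]
\caption{Multi-hop retrieval from end-to-end feedback}\label{alg:main}
\begin{algorithmic}[1]
\Require Embeddings $\bTh_1$; frozen retriever $\bm\pi^0$; exploration rate $\gamma\le1/(48H^2m)$
\State Set $\bm M_1$ to the identity matrix and $\alpha=1/(1+4HB)$.
\For{$t=1,\dots,T$}
\State Draw a mode $c\in\{0,1,2\}$ with probabilities $\gamma,\ 1-2\gamma,\ \gamma$.
\State For each sub-query $\bq_h$, independently draw a list with inclusion probabilities $\bm\pi^c(\bq_h)$.
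\State If the task succeeds, set $\bm g_t=\nabla\ell_t(\bTh_t)$. Otherwise set $\bm g_t=\bm0$.
\State Set $\bm M_{t+1}=\bm M_t+\alpha\,\bm g_t\bm g_t^\top$.
\State Let $\bTh_{t+1}$ be the projection of $\bTh_t-\bm M_{t+1}^{-1}\bm g_t$ onto $\cW$ in the norm $\|\cdot\|_{\bm M_{t+1}}$.
\Statex \hspace{1.4em}$\triangleright$ \textit{Gradient version:} replace lines 6--7 by $\bTh_{t+1}=\bTh_t-\eta\,\bm g_t$ with $\eta=D/(H\sqrt{2T})$.
\EndFor
\end{algorithmic}
\end{algorithm}

The loss \eqref{eq:loss} is a negative conditional log-likelihood, up to a constant. Given the past and the task, the success probability is $Z_t=\sum_ax(a)r(a)$. Given also a success, the observed chain has law
\[
P_t^*(a)\propto x(a)\exp\Big(\sum_h\bq_h^\top\bth^*_{a_h}\Big).
\]
The factor $\rho_t$ and the softmax normalizers have cancelled. Let $P_t$ be the same law with $\bTh_t$ in place of $\bTh^*$. We call
\[
J_t=Z_t\,\KL(P_t^*\,\|\,P_t)
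\]
the \emph{information} at time $t$. The next lemma bounds its total.

\begin{lemma}\label{lem:est}
Algorithm~\ref{alg:main} satisfies $\E\sum_{t=1}^TJ_t\le\cE$, where
\[
\cE=D^2+(1+4HB)\,dI\log(1+2H^2T).
\]
The gradient version satisfies the same inequality with $\cE=DH\sqrt{2T}$, and does not use $\cW$ or $B$.
\end{lemma}

Several aspects of the design are worth noting.

\textbf{No importance weights.} The propensity $x(a)$ can be exponentially small in $H$. It appears in \eqref{eq:loss} as an offset and never as a divisor, so $\|\bm g_t\|\le\sqrt2H$.

\textbf{Computation.} The law $P_t$ is a mixture of three product distributions. Hence $\bm g_t$ takes $O(HId)$ operations, although \eqref{eq:loss} sums over $I^n$ chains. Each $\nu$ is the root of a monotone function of one variable. Lines 6--7 need a rank-one update and a convex projection, and only after a success. As usual, we treat the root and the projection as exact.

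\textbf{The three modes.} Mode $1$ refines tasks that are nearly mastered, and mode $2$ reaches new tasks. Mode $0$ protects against forgetting. The embeddings are shared, so an update on one task can damage another. If the learner falls well below the frozen retriever, mode $0$ supplies the information needed to recover.

\subsection{Variants of the setup}
\textbf{Time-varying database.} The available tools may change from task to task, provided that at least $K$ remain. All three modes and the ideal retriever then use the available tools only, and $1/m$ in \eqref{eq:modes} becomes $K$ divided by their number. The proof of Theorem~\ref{thm:upper} is unchanged, since it treats each time separately and needs only an upper bound on the number of tools.

\textbf{Adversarial tasks.} If $\cD_t$ is a point mass and $v>0$, no set qualifies in Definition~\ref{def:kappa}, so the bottleneck is zero. Theorem~\ref{thm:upper} therefore covers arbitrary task sequences on which $V^0\ge vV^*$, with $\Gamma=1/v$ below. With noisy labels, this can hold for a frozen retriever that never proposes the ideal chain.

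\section{Theoretical Analysis}
We first bound the regret of Algorithm~\ref{alg:main}. All proofs are in Appendix~\ref{appx:proofs}.

\begin{theorem}\label{thm:upper}
Let $v\in(0,1]$, $\epsilon\in[0,1]$, $\Gamma\ge1$ and $\lambda=4Hm$. Suppose that, almost surely, at each time $t$ one of the following holds:
\begin{enumerate}
\item[(a)] $\bar V^0_t\ge v\bar V_t^*$ and $\kappa_\lambda(\mu_t;v/2,\epsilon)+1/v\le\Gamma$;
\item[(b)] $\kappa_\lambda(\mu_t;0,\epsilon)\le\Gamma$.
\end{enumerate}
Then, for every $0<\gamma\le1/(48H^2m)$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\Reg\le(\epsilon+8Hm\gamma)\,\OPT+\frac{703\,H^2\,\Gamma\,\cE}{\gamma},
\end{equation}
with $\cE$ from Lemma~\ref{lem:est}. In particular, $\gamma=\min\{1/(48H^2m),\sqrt{H\Gamma\cE/(mT)}\}$ gives
\[
\Reg\le\epsilon T+O\Big(\sqrt{H^3m\,\Gamma\,\cE\,T}+H^4m\,\Gamma\,\cE\Big).
\]
\end{theorem}

With $\epsilon=0$, the regret is $\tilde O(\sqrt T)$. The gradient version has regret $O(T^{3/4})$ with no explicit dependence on $d$. The algorithm uses $v$, $\epsilon$ and $\Gamma$ only to tune $\gamma$, and \eqref{eq:main} holds for all valid choices of them at once. Condition (b) makes no demand on the frozen retriever.

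The proof looks at the set $A$ of sub-queries on which the current embeddings are nearly optimal. This set need not grow over time, and we do not track it. We show instead that a large regret forces a large information $J_t$, whatever $A$ is. If few tasks lie inside $A$, the frozen retriever produces successes that contradict the model. If many tasks lie inside $A$ and many do not, the bottleneck ensures that mode $2$ produces such successes. Lemma~\ref{lem:est} limits how often either can happen.

The next theorem shows that the bottleneck cannot be avoided. To isolate the effect of how sub-queries co-occur, we embed them orthonormally.

\begin{theorem}\label{thm:lower}
Let $\cQ$ be an orthonormal basis of $\mathbb R^d$, and let $\cD$ be any distribution over tasks in which no task repeats a sub-query. Let $v\in[0,1]$, $\epsilon\in(0,1]$ and $B=\log(16HIT/\epsilon)$. For every learner, there is an instance with $\cD_t=\mu_t=\cD$, $\bar V^0_t\ge v\bar V_t^*$ and $D=B\sqrt d$, on which
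\[
\Reg\ge\min\Big\{\frac{\epsilon T}{8},\ \frac{\kappa_m(\cD;v,\epsilon)}{32}\Big\}.
\]
This holds even if the learner knows $\cD$, sees each whole task in advance, uses failures in any way, and has unlimited computation.
\end{theorem}

The two theorems involve $\kappa_{4Hm}$ and $\kappa_m$. By \eqref{eq:jensen}, the first is at most the second raised to the power $1+\log(4H)/\log m$. This exponent is close to one for large catalogs, and it is at most two when $m\ge4H$.

\begin{corollary}\label{cor:char}
Let $\cD$ be as in Theorem~\ref{thm:lower}, let $m\ge4H$, and let $v,\epsilon\in(0,1]$. Consider the instances with $\cD_t=\mu_t=\cD$ and $\bar V_t^0\ge v\bar V_t^*$. There is a universal constant $c$ such that the following hold.
\begin{enumerate}
\item[(i)] On all of them, Algorithm~\ref{alg:main} with $\gamma=\epsilon/(48H^2m)$ has $\Reg\le2\epsilon T$ whenever
\[
T\ge c\,H^4m\,\cE\,\big(\kappa_m(\cD;v/2,\epsilon)^2+1/v\big)/\epsilon^2.
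\]
\item[(ii)] Every learner has $\Reg\ge\epsilon T/8$ on one of them whenever $T\le\kappa_m(\cD;v,\epsilon)/(4\epsilon)$.
\end{enumerate}
\end{corollary}

Consider a family of task distributions whose size parameters are polynomially bounded. By the corollary, every inverse-polynomial success rate can be improved to any inverse-polynomial average regret with polynomially many tasks if and only if the bottleneck is polynomial for all inverse-polynomial $v$ and $\epsilon$. When this is possible at all, Algorithm~\ref{alg:main} does it in polynomial time.

\subsection{Examples of task distributions}
We now estimate the bottleneck. Write $\bq_{-h}$ for all sub-queries of a task except the $h$-th.

\begin{proposition}\label{prop:examples}
Let $\rho$ be a positive constant, let $\mu$ be the law obtained from $\cD$ by weighting with $V^*$, and let $v>0$. Except in (iv), all tasks have length $H$.
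\begin{enumerate}
\item[(i)] \emph{(Independent blocks)} If, under $\cD$, the hops split into independent blocks of at most $k$ hops, then $\kappa_\lambda(\mu;v,0)\le\lambda^k/v$.
\item[(ii)] \emph{(Markov chains)} If $\cD$ is a Markov chain whose initial and transition densities with respect to some probability measure lie in $[1/b,b]$, then $\kappa_\lambda(\mu;v,0)\le b^8\lambda/v$.
\item[(iii)] \emph{(Poincar\'e inequality)} If $\Var_\mu f\le C\sum_h\E_\mu\Var_\mu(f\mid\bq_{-h})$ for all bounded $f$, then $\kappa_\lambda(\mu;v,0)\le C\lambda/v$.
\item[(iv)] \emph{(Prefixes)} If a task consists of the first $n$ terms of an arbitrary random sequence of length $H$, where $n$ is independent and uniform on $[H]$, then $\kappa_\lambda(\mu;0,0)\le H\lambda$.
\item[(v)] \emph{(Isolated tasks)} If $\mu$ has finite support, distinct tasks share no sub-query, and some set of tasks has mass in $[v,1-\epsilon]$ with $\epsilon>0$, then $\kappa_\lambda(\mu;v,\epsilon)=\lambda^H$.
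\item[(vi)] \emph{(The factor $1/v$ is needed)} If $m\ge4H$ and $2^{-H}\le v\le1/2$, there is a distribution $\mu$ with independent hops and $\kappa_m(\mu;v,1/2)\ge1/v$.
\end{enumerate}
\end{proposition}

For independent hops, part (i) gives $\Gamma\le9Hm/v$, so the leading term of the regret is
\[
O\big(H^2m\sqrt{\cE\,T/v}\big).
\]
This settles the example in the introduction. Part (vi) and Theorem~\ref{thm:lower} show that order $1/v$ tasks are necessary there in general. Part (iv) shows that a spread of task lengths can replace both the judge and the initialization, under arbitrary dependence between hops. Part (v) recovers a base model barrier, and traces it to a lack of shared sub-queries.

\section{Conclusion}
End-to-end feedback is enough for multi-hop retrieval when the task distribution has a small bottleneck, and in the worst case over embeddings it is not enough otherwise. The result has limits. The upper bound assumes the softmax model \eqref{eq:r}, or the margin condition of Appendix~\ref{appx:margin}. The lower bound uses orthonormal sub-queries, and a favorable geometry can make learning easier than it predicts. The two bounds match only up to polynomial factors, which we have not optimized. We report no experiments. Noisy labels that influence later sub-queries are not covered, and that case seems to require planning as well as estimation.

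\appendix
\section{Related Work}\label{appx:literature}
\subsection{Learning from outcome feedback}
The closest work is \citet{mousavi2026}. They study linear autoregressive models under a margin condition and bound the number of reward queries by a likelihood quantile of the base model. They show that this is minimax optimal, and that process rewards remove the exponential dependence on length. Their lower bounds are worst-case over task distributions, so they are consistent with ours, which is stated for each distribution separately. \citet{foster2025} show that coverage by the base model is needed for computationally efficient exploration in general. The exponential price of receiving one verdict for several predictions goes back to \citet{auerlong1999}.

Another line of work studies how outcome rewards interact with compositional structure. \citet{barzilai2026} ask when training on final outcomes recovers the intermediate steps. \citet{huang2026} and \citet{rajaraman2026} analyze implicit and explicit curricula, and the idea behind Proposition~\ref{prop:examples}(iv), that short tasks unlock long ones, belongs to this literature. \citet{he2026} show that on-policy updates can permanently lose solvable prompts. To our knowledge, no earlier result gives one quantity that bounds the cost of end-to-end learning from both sides for every task distribution.

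\subsection{Expansion and bandit classification}
Expansion conditions explain how learning spreads in co-training \citep{balcan2004} and self-training \citep{wei2021}. The bottleneck is related in spirit. It differs in counting the simultaneous guesses needed to leave a set, and in being necessary as well as sufficient.

For a single hop, the feedback is that of bandit multiclass prediction \citep{kakade2008,foster2018}. Treating chains as labels or arms gives bounds polynomial in $I^H$. Our single-step ingredients adapt known tools. The rule $\bm\pi^1$ is the log-barrier form of inverse gap weighting \citep{abe1999,foster2020,foster2020mis}, and Lemma~\ref{lem:igw} is a version for lists of the first-order inequality of \citet{foster2021}. The offset in \eqref{eq:loss} is the sampling correction of \citet{mcfadden1978}. Lemma~\ref{lem:est} combines the online Newton step \citep{hazan2007} with a self-concordance estimate \citep{bach2010} and a Bernstein-type argument \citep{vanerven2016}. The new parts are the bottleneck, the argument that converts information into solved tasks through it, and the matching lower bound.

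\section{More Discussions}
\subsection{Deterministic correct tools}\label{appx:margin}
Suppose that each sub-query has one correct tool $y(\bq)$ and that every task is solvable. Suppose also that vectors $\bm u_i$ of norm at most one satisfy $\bq^\top(\bm u_{y(\bq)}-\bm u_i)\ge\xi>0$ for all $i\ne y(\bq)$. A sub-query may now be generated from the outputs of earlier calls: we let $Q$ be the sequence met along the correct chain. Let tasks be i.i.d.\ from $\cD$, let the frozen retriever succeed with probability $v$, and let $T\ge2$.

Set $L=\xi^{-1}\log(HIT^2)$, $\bth_i^*=L\bm u_i$ and $\zeta=T^{-2}$. Then
\[
\prod_h\omega(\bq_h)\ge\prod_hp^*_{y(\bq_h)}(\bq_h)\ge1-\zeta.
\]
Choose $\rho(Q)=(1-\zeta)/\prod_h\omega(\bq_h)$. The resulting softmax instance has $V^*=1-\zeta$, $\mu=\cD$ and $\bar V^0\ge(v/2)\bar V^*$. At each time, its correct chain agrees with the deterministic one with probability at least $1-2\zeta$. Coupling the two runs changes the expected number of successes by at most $2T^2\zeta=2$.

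Hence the expected number of failed tasks is at most $3$ plus the right side of \eqref{eq:main}, with $\Gamma=\kappa_{4Hm}(\cD;v/4,\epsilon)+2/v$. If $\|\bth_{1,i}\|\le L$ for all $i$, we may take $B=2L$ and $D=2L\sqrt I$, so the dependence on $1/\xi$ is polynomial.

\section{Appendix for Proofs}\label{appx:proofs}
For $a,b>0$, let $\psi(a,b)=a\log(a/b)-a+b\ge0$. We use three elementary facts. The first two are
\begin{equation}\label{eq:psi}
\psi(a,b)\ge(\sqrt a-\sqrt b)^2,\qquad a\le(1+\theta)\,b+\psi(a,b)/\theta\quad(0<\theta\le1).
\end{equation}
The first follows from $\log\sqrt{b/a}\le\sqrt{b/a}-1$. The second follows from $\sup_a\{\theta a-\psi(a,b)\}=b(e^\theta-1)$ and $e^\theta-1\le\theta+\theta^2$. For the third, let $y\ge0$ be nonzero weights and let $f,g>0$, all on a finite set. Write $[yf]$ for the probability vector proportional to $y_if_i$. Expanding the logarithm gives
\begin{equation}\label{eq:scale}
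\sum_iy_i\,\psi(f_i,g_i)=\ip yf\,\KL\big([yf]\,\|\,[yg]\big)+\psi\big(\ip yf,\ip yg\big).
\end{equation}

\subsection{Proof of Lemma \ref{lem:est}}
\begin{proof}
Condition on the past and on the task at time $t$. Let $\phi(a)=\sum_h\bm e_{a_h}\bq_h^\top$. After a success with chain $a$, we have $\bm g_t=\E_{P_t}\phi-\phi(a)$. This is a sum of at most $H$ matrices of the form $(\bm p-\bm e_i)\bq^\top$, with $\bm p$ a probability vector. So $\|\bm g_t\|\le\sqrt2H$.

Let $\Delta(a)=\ip{\bTh_t-\bTh^*}{\phi(a)}$ and $X_t=\ip{\bm g_t}{\bTh_t-\bTh^*}$. Then $X_t=0$ after a failure. After a success, $X_t=\E_{P_t}\Delta-\Delta(a)$ with $a\sim P_t^*$. Since $\log(P_t/P_t^*)-\Delta$ is constant,
\[
w:=\E_{P_t}\Delta-\E_{P_t^*}\Delta=\KL(P_t^*\|P_t)+\KL(P_t\|P_t^*).
\]
Therefore the conditional mean of $X_t$ is $Z_tw\ge J_t$.

For the gradient version, we expand $\|\bTh_{t+1}-\bTh^*\|^2$ and telescope. This gives $\sum_tX_t\le D^2/(2\eta)+\eta H^2T=DH\sqrt{2T}$, which proves that case.

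For the Newton version, $\bTh_t\in\cW$, so $\max\Delta-\min\Delta\le R:=2HB$. Let $P^{(u)}\propto P_t^*e^{u\Delta}$ for $u\in[0,1]$. Then $P^{(u)}\ge e^{-uR}P^*_t$ pointwise, and so
\[
w=\int_0^1\Var_{P^{(u)}}\Delta\,du\ge\frac{1-e^{-R}}{R}\,\Var_{P_t^*}\Delta\ge\frac{\Var_{P_t^*}\Delta}{1+R}.
\]
Also $w\le R$. The conditional mean of $X_t^2$ is therefore
\[
Z_t\big(\Var_{P_t^*}\Delta+w^2\big)\le(1+2R)Z_tw=Z_tw/\alpha.
\]
It follows that $\E[2X_t-\alpha X_t^2]\ge\E J_t$.

The projection does not increase the distance to $\bTh^*\in\cW$. Hence
\[
\|\bTh_{t+1}-\bTh^*\|^2_{\bm M_{t+1}}\le\|\bTh_t-\bTh^*\|^2_{\bm M_t}+\alpha X_t^2-2X_t+\bm g_t^\top\bm M_{t+1}^{-1}\bm g_t.
\]
By the matrix determinant lemma,
\[
\alpha\,\bm g_t^\top\bm M_{t+1}^{-1}\bm g_t=1-\frac{\det\bm M_t}{\det\bm M_{t+1}}\le\log\frac{\det\bm M_{t+1}}{\det\bm M_t}.
\]
Summing over $t$ gives $\sum_t(2X_t-\alpha X_t^2)\le D^2+\alpha^{-1}\log\det\bm M_{T+1}$. Every eigenvalue of $\bm M_{T+1}$ is at most $1+2H^2T$. Taking expectations completes the proof.
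\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
We begin with a single hop.

\begin{lemma}\label{lem:igw}
Let $m\gamma\le1/4$, and let $\bm s$ and $\bm\pi=\bm\pi^1(\bq)$ be as in \eqref{eq:modes}. Then $\ip{\bm\pi}{\bm s}\ge1-2m\gamma$. Moreover, for every positive vector $\bm p$ and every set $S$ of $K$ tools,
\[
\sum_{i\in S}p_i\le\ip{\bm\pi}{\bm p}\Big(1+6m\gamma+\frac1\gamma\KL\big([\bm\pi\bm p]\,\|\,[\bm\pi\bm s]\big)\Big).
\]
\end{lemma}
\begin{proof}
Let $\sigma=\ip{\bm\pi}{\bm s}\le1$ and $k_i=s_i+\beta/\pi_i=\max\{s_i+\beta,\nu\}$. We have $k_i\ge\nu$, with equality whenever $\pi_i<1$. Thus $\sum_i(\mathbbm1\{i\in S\}-\pi_i)(k_i-\nu)\le0$. Since $\beta I=2m\gamma$, this yields
\begin{equation}\label{eq:kkt}
K\nu\le\sum_{i\in S}k_i\le\sum_i\pi_ik_i=\sigma+2m\gamma.
\end{equation}
Taking $S$ to be the top $K$ tools gives $\sigma\ge1-2m\gamma\ge1/2$. We also get $\nu\le2/K$.

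If $\pi_i<1$, then $s_i<\nu\le2/K$. In that case $\gamma s_i\le\beta$ and $\pi_i\ge\beta/\nu\ge\gamma$. Including the case $\pi_i=1$, we obtain for all $i$
\[
\pi_i\ge\gamma,\qquad s_i(1+\gamma/\pi_i)\le k_i+\gamma s_i.
\]
Let $z=\ip{\bm\pi}{\bm p}$ and $\hat{\bm p}=(z/\sigma)\bm s$. Apply the second inequality of \eqref{eq:psi} to $(p_i,\hat p_i)$ with $\theta=\gamma/\pi_i$, and sum over $S$. Using \eqref{eq:kkt} and $\sum_{i\in S}s_i\le1$, we find
\[
\sum_{i\in S}p_i\le\frac z\sigma(\sigma+2m\gamma+\gamma)+\frac1\gamma\sum_i\pi_i\,\psi(p_i,\hat p_i).
\]
By \eqref{eq:scale}, the last sum equals $z\,\KL([\bm\pi\bm p]\|[\bm\pi\bm s])$. Finally, $(2m+1)\gamma/\sigma\le6m\gamma$.
\end{proof}

Now fix a time $t$, the past, and a task $Q$ with $\rho_t(Q)>0$. Tasks with $\rho_t(Q)=0$ make all the quantities below vanish. A \emph{plan} is a function $y(a)=\prod_hy_{h,a_h}$ on chains, with each $\bm y_h\in\Pi$. Its success probability is $\ip yr$. Put
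\[
U=\ip{x^1}{r},\qquad\Lambda=J_t/\gamma,\qquad\delta=6Hm\gamma.
\]
The restriction on $\gamma$ gives $\delta\le\tau/2$ and $2Hm\gamma\le\tau/6$.

\begin{lemma}\label{lem:chain}
We have
\begin{equation}\label{eq:local}
U\log(V^*/U)\le\delta U+2\Lambda.
\end{equation}
Moreover, if a plan $y$ satisfies $y\le Lx$ pointwise for some $L\ge2$, then
\begin{equation}\label{eq:compare}
\sqrt{(1-\tau/6)\ip yr}\le\sqrt U+2\sqrt{LJ_t}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\hat r(a)\propto\exp(\sum_h\bq_h^\top\bth_{t,a_h})$, scaled so that $\ip x{\hat r}=\ip xr$. By \eqref{eq:scale},
\begin{equation}\label{eq:J}
J_t=\sum_ax(a)\,\psi\big(r(a),\hat r(a)\big).
\end{equation}
Let $\KL_h$ be the divergence in Lemma~\ref{lem:igw} at hop $h$, with $\bm p=\bm p^*(\bq_h)$. The laws $[x^1r]$ and $[x^1\hat r]$ are products over the hops, so their divergence is $\sum_h\KL_h$. Since $x\ge x^1/2$, equations \eqref{eq:J} and \eqref{eq:scale} give $J_t\ge\frac12U\sum_h\KL_h$. Lemma~\ref{lem:igw} and $\log(1+u)\le u$ give
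\[
\log\frac{V^*}{U}=\sum_h\log\frac{\omega(\bq_h)}{\ip{\bm\pi^1(\bq_h)}{\bm p^*(\bq_h)}}\le\delta+\frac1\gamma\sum_h\KL_h.
\]
Multiplying by $U$ proves \eqref{eq:local}.

For \eqref{eq:compare}, use the triangle inequality in the $\ell_2$ norm weighted by $y$, then \eqref{eq:psi} and \eqref{eq:J}:
\[
\Big|\sqrt{\ip yr}-\sqrt{\ip y{\hat r}}\Big|\le\Big(\sum_ay(a)\big(\sqrt{r(a)}-\sqrt{\hat r(a)}\big)^2\Big)^{1/2}\le\sqrt{LJ_t}.
\]
The same bound holds for $x^1$, since $x^1\le2x\le Lx$. At each hop, $\ip{\bm y_h}{\bm s}\le1$ and $\ip{\bm\pi^1(\bq_h)}{\bm s}\ge1-2m\gamma$. Hence
\[
\ip{x^1}{\hat r}\ge(1-2Hm\gamma)\ip y{\hat r}\ge(1-\tau/6)\ip y{\hat r}.
\]
Combining these three inequalities proves \eqref{eq:compare}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $t$ and the past, and define
\[
A=\big\{\bq\in\cQ:\ \ip{\bm\pi^1(\bq)}{\bm p^*(\bq)}\ge(1-\tau)\,\omega(\bq)\big\},\qquad N=N_A.
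\]
The set $A$ is determined before the task at time $t$ is drawn. We will use $(1-\tau)^H\ge3/4$ repeatedly.

\emph{Step 1: tasks with $N=0$.} Here $U\ge\frac34V^*$. By \eqref{eq:local},
\begin{equation}\label{eq:s1}
V^*-U\le V^*\log(V^*/U)\le\delta V^*+3\Lambda.
\end{equation}

\emph{Step 2: tasks with $N\ge1$.} Here $\log(V^*/U)\ge\tau\ge2\delta$, so \eqref{eq:local} gives
\begin{equation}\label{eq:s2a}
U\le4\Lambda/\tau=16H\Lambda.
\end{equation}
Let $y$ be the plan that uses $\bm\pi^1$ on the hops in $A$ and the ideal list on the other hops. Then
\[
\ip yr\ge\tfrac34V^*,\qquad U\le(1-\tau)\ip yr.
\]
Every entry of $\bm\pi^2$ is at least $\tau/m=1/\lambda$, and $\bm\pi^2\ge(1-\tau)\bm\pi^1$. Hence $y\le\frac43\lambda^Nx^2\le Lx$ with $L=4\lambda^N/(3\gamma)$. By \eqref{eq:compare},
\[
2\sqrt{\tfrac43\lambda^N\Lambda}\ge\big(\sqrt{1-\tau/6}-\sqrt{1-\tau}\big)\sqrt{\ip yr}\ge\frac{5\tau}{12}\sqrt{\tfrac34V^*}.
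\]
Squaring and substituting $\tau=1/(4H)$, we get
\begin{equation}\label{eq:s2b}
\lambda^{-N}V^*\le700H^2\Lambda.
\end{equation}

\emph{Step 3: the frozen retriever.} On any task, apply \eqref{eq:compare} with $y=x^0$ and $L=1/\gamma$. This gives
\[
\tfrac{23}{24}V^0\le(\sqrt U+2\sqrt\Lambda)^2\le\tfrac54U+20\Lambda,
\]
and therefore
\begin{equation}\label{eq:s3}
V^0\le\tfrac43U+21\Lambda.
\end{equation}

\emph{Step 4: averaging over the task.} We write bars for means under $\cD_t$ and drop the index $t$. Recall that $\E_{\cD}[V^*f]=\bar V^*\,\E_\mu f$. We claim that
\begin{equation}\label{eq:round}
\bar V^*-\bar U\le(\delta+\epsilon)\bar V^*+703H^2\Gamma\bar\Lambda.
\end{equation}

Suppose first that (b) holds, or that (a) holds and $\mu(N=0)\ge v/2$. Then either $\mu(N\ge1)\le\epsilon$, or $A$ qualifies in the definition of the relevant bottleneck. In both cases,
\[
\mu(N\ge1)\le\epsilon+\Gamma\,\E_\mu\big[\lambda^{-N}\mathbbm1\{N\ge1\}\big].
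\]
By \eqref{eq:s2b}, it follows that $\bar V^*\mu(N\ge1)\le\epsilon\bar V^*+700H^2\Gamma\bar\Lambda$. We bound $V^*-U$ by \eqref{eq:s1} when $N=0$ and by $V^*$ when $N\ge1$. Since $\Gamma\ge1$, this proves \eqref{eq:round}.

Suppose next that (a) holds and $\mu(N=0)<v/2$. By \eqref{eq:s2a} and $U\le V^*$, we have $\bar U\le\frac v2\bar V^*+16H\bar\Lambda$. Then \eqref{eq:s3} gives
\[
v\bar V^*\le\bar V^0\le\tfrac23v\bar V^*+\big(\tfrac{64}3H+21\big)\bar\Lambda.
\]
Hence $\bar V^*\le127H\bar\Lambda/v\le127H\Gamma\bar\Lambda$, and \eqref{eq:round} holds again.

\emph{Step 5: summing over time.} The algorithm succeeds at time $t$ with conditional probability at least $(1-2\gamma)\bar U\ge\bar U-2\gamma\bar V^*$. Also $\delta+2\gamma\le8Hm\gamma$. We sum \eqref{eq:round} over $t$, take expectations, and use $\E\sum_t\bar\Lambda_t\le\cE/\gamma$ from Lemma~\ref{lem:est}. This proves \eqref{eq:main}. The last claim follows by substituting $\gamma$ and using $\OPT\le T$.
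\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
If no set qualifies in Definition~\ref{def:kappa}, the bound is zero, and the construction below with $A=\cQ$ suffices. Otherwise, let $A$ attain the supremum, which is over finitely many sets. Put $N=N_A$ and
\[
a=\cD(N\ge1)\ge\epsilon,\qquad b=\E_{\cD}\big[m^{-N}\mathbbm1\{N\ge1\}\big].
\]
Then $a/b=\kappa_m(\cD;v,\epsilon)$ and $b\le a/2$. Call a task \emph{hard} if $N\ge1$.

\emph{The instance.} Let $y(\bq)=1$ for $\bq\in A$. For $\bq\notin A$, let the $y(\bq)$ be independent and uniform on $[I]$. Define $\bTh^*$ by $\bq^\top\bth^*_i=B\,\mathbbm1\{y(\bq)=i\}$. Let $\bTh_1$ have the same scores on $A$ and zero scores elsewhere. The frozen retriever returns the top $K$ tools under $\bTh_1$, with ties broken by index. Let $\cW$ consist of all embeddings whose scores on $\cQ$ lie in $[0,B]$. Then $\|\bTh_1-\bTh^*\|_F\le B\sqrt d$. The environment shows each whole task in advance.

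All sub-queries have the same value $\omega(\bq)=\omega$. Set $\rho(Q)=\omega^{H-n}$ for tasks of length $n$. Then $V^*=\omega^H$ is constant, so $\mu_t=\cD$. The frozen retriever is ideal on tasks that are not hard, so $\bar V^0_t\ge v\bar V^*_t$.

\emph{Two auxiliary environments.} In the \emph{planted} environment, every task is solvable and its correct chain is $(y(\bq_h))_h$. In the \emph{null} environment, hard tasks always fail and other tasks behave as in the planted one. Run the learner in both with the same tasks and the same internal randomness.

The null run is independent of the values of $y$ outside $A$. Say that a \emph{hit} occurs at time $t$ if the task is hard and the lists of the null run contain the planted chain. The sub-queries of a task are distinct, so a hit at a given time has probability at most $b$. The two runs have the same feedback before the first hit, and the task at time $t$ is independent of earlier hits. Therefore
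\[
\Pr(\text{the planted run fails at time }t)\ge a\big(1-(t-1)b\big)-b\ge a/4
\]
whenever $(t-1)b\le1/4$. At least $\min\{T,1/(4b)\}$ times $t\le T$ satisfy this condition.

\emph{Return to the instance.} We have $\omega\ge p^*_{y(\bq)}(\bq)\ge1-Ie^{-B}$. Let $\zeta=HIe^{-B}=\epsilon/(16T)$. Then $V^*\ge1-\zeta$, and at each time the planted chain is correct with probability at least $1-\zeta$. So the actual run can be coupled to agree with the planted run through time $T$, except with probability $T\zeta$.

At each of the times above, the expected regret is thus at least $a/4-(T+1)\zeta\ge a/8$. At the other times it is nonnegative. Averaged over $y$, we obtain
\[
\Reg\ge\frac a8\min\Big\{T,\frac1{4b}\Big\}\ge\min\Big\{\frac{\epsilon T}8,\frac{\kappa_m(\cD;v,\epsilon)}{32}\Big\}.
\]
Some choice of $y$ attains this bound.
\end{proof}

\subsection{Proof of Corollary \ref{cor:char}}
\begin{proof}
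Since $4Hm\le m^2$, inequality \eqref{eq:jensen} lets us take $\Gamma=\kappa_m(\cD;v/2,\epsilon)^2+1/v$ in Theorem~\ref{thm:upper}. With the stated $\gamma$, the bound \eqref{eq:main} becomes
\[
\Reg\le\tfrac76\epsilon T+703\cdot48\,H^4m\,\Gamma\,\cE/\epsilon.
\]
This proves (i). Part (ii) is Theorem~\ref{thm:lower} in the range where the first term of the minimum is the smaller.
\end{proof}

\subsection{Proof of Proposition \ref{prop:examples}}
\begin{proof}
Fix a qualifying set $A$ and write $N=N_A$. For (i)--(iii), it suffices to prove
\begin{equation}\label{eq:iso}
\mu(1\le N\le k)\ge C^{-1}\mu(N=0)\,\mu(N\ge1)
\end{equation}
for suitable $k$ and $C$. Indeed, \eqref{eq:iso} implies $\E_\mu[\lambda^{-N}\mid N\ge1]\ge v/(C\lambda^k)$. We will use the identity
\begin{equation}\label{eq:one}
\mu(N=1)=\sum_h\E_\mu\big[\mathbbm1\{\bq_{h'}\in A\text{ for all }h'\ne h\}\,\mu(\bq_h\notin A\mid\bq_{-h})\big].
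\end{equation}

\emph{(i)} Since $V^*$ is a product over hops, the blocks remain independent under $\mu$. Let $b_j$ be the probability that block $j$ has a hop outside $A$. Exactly one block has such a hop with probability
\[
\sum_jb_j\prod_{l\ne j}(1-b_l)\ge\mu(N=0)\sum_jb_j\ge\mu(N=0)\,\mu(N\ge1).
\]
On this event $1\le N\le k$, so \eqref{eq:iso} holds with $C=1$.

\emph{(ii)} Reweight the reference measure by $\omega$ and normalize it. With respect to the new measure, the conditional density of $\bq_h$ given $\bq_{-h}$ under $\mu$ is proportional to a product of at most two of the given densities. It therefore lies in $[b^{-4},b^4]$, and so does the marginal density. Hence $\mu(\bq_h\notin A\mid\bq_{-h})\ge b^{-8}\mu(\bq_h\notin A)$. Equation \eqref{eq:one} and a union bound give \eqref{eq:iso} with $k=1$ and $C=b^8$.

\emph{(iii)} Take $f=\mathbbm1\{N=0\}$, whose variance is $\mu(N=0)\mu(N\ge1)$. The conditional variance of $f$ given $\bq_{-h}$ is at most the $h$-th integrand in \eqref{eq:one}. This gives \eqref{eq:iso} with $k=1$.

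\emph{(iv)} In the full sequence, let $j$ be the first index with $\bq_j\notin A$. Let $W$ be the value of $V^*$ on the prefix of length $j$, with $W=0$ if there is no such index. A prefix has $N\ge1$ only if $n\ge j$, and then $V^*\le W$. So $\bar V^*\mu(N\ge1)\le\E W$. The prefix of length $j$ has $N=1$ and is chosen with probability $1/H$. So $\bar V^*\mu(N=1)\ge\E W/H$. It follows that $\E_\mu[\lambda^{-N}\mid N\ge1]\ge1/(H\lambda)$.

\emph{(v)} Let $A$ consist of the sub-queries of the given set of tasks. Every other task has $N=H$, so the general upper bound $\lambda^H$ is attained.

\emph{(vi)} Give each hop two sub-queries of its own, drawn with probabilities $1-p$ and $p$, where $(1-p)^H=v$. Then $p\le1/2$. Let $A$ contain the first sub-query of each hop. We have $\mu(N=0)=v$ and $\mu(N\ge1)\ge1/2$, while
\[
\E_\mu\big[m^{-N}\mathbbm1\{N\ge1\}\big]=v\Big[\Big(1+\frac{p}{(1-p)m}\Big)^H-1\Big]\le v\,(e^{H/m}-1)\le\frac{2vH}{m}\le\frac v2.
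\]
Hence $\kappa_m(\mu;v,1/2)\ge1/v$.
\end{proof}

\end{document}
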